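# Solving molecular conformation problems with size-independent error from short-range distances with small calibrated noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of $n$ atoms in dimension $d\ge3$ when the density of the atoms, the range of the distance measurements and the noise level are all fixed, so that each atom has a bounded number of measured neighbours. We assume that the atoms fill a bi-Lipschitz image of a ball densely enough and that all pairs within range are measured. The logarithms of the distances carry i.i.d. errors bounded by a sufficiently small $\tau$, whose law is known or is represented by $n$ calibration draws. Under these assumptions we give a randomized algorithm, polynomial in $n$ and $1/\tau$, whose root mean square deviation is $O(\tau)$ in mean square, with a constant independent of $n$. For uniform noise this order is optimal. The algorithm replaces the measurements by random complex numbers that have the mean value property, and then solves linear elliptic equations with complex coefficients.

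## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be the unknown positions of the atoms of a molecule, and let $\mathcal E$ be the set of pairs whose distance has been measured. We write $|\cdot|$ for the Euclidean norm and take the range of the measurements as the unit of length. The accuracy of an estimate $\hat x$ is its root mean square deviation

$$\mathrm{RMSD}:=\min_{\mathcal I}\Big(\frac1n\sum_{i=1}^n|\hat x_i-\mathcal I x_i|^2\Big)^{1/2},$$

where $\mathcal I$ runs over the isometries of $\mathbb R^d$. In this paper the data are the readings

$$b_{ij}=|x_i-x_j|\,e^{\xi_{ij}},\qquad (i,j)\in\mathcal E, \tag{1}$$

with independent errors $\xi_{ij}$.

Jiang, Sun and Toh [11] treated such data by a semidefinite least squares relaxation of the kind introduced in [3]. With distances below 6Å, they obtained an RMSD of about 1Å for a molecule of 166 atoms, and between 1.8Å and 2.7Å for molecules of 814 to 1003 atoms. In these experiments the density, the range and the noise level do not change with $n$. A larger molecule thus has a larger diameter $R\asymp n^{1/d}$, but no more measurements per atom. This raises a basic question: must the error grow with the size of the molecule?

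The main obstacle is bias. Positions depend nonlinearly on distances, and the number of unknowns is proportional to the number of measurements. This is the incidental parameter situation of Neyman and Scott [18]. A relative bias of any fixed size in the local length scale survives averaging and produces an RMSD proportional to $R$.

The guarantees that we know do not settle the question. Javanmard and Montanari [10] analyzed a semidefinite relaxation under adversarial errors on random geometric graphs whose degree $D$ is at least of order $\log n$. In our units, their bound on the relative error is $O(D^5\tau R^2)$ at noise level $\tau$. They observed that adversarial errors force a relative error of order $\tau$, hence an RMSD of order $\tau R$, and they proposed independent errors as a direction for further work. The bounds for shortest path methods [12] and for denoising distances on manifolds [9] tend to zero only when the degree grows. The stability constants in [2] depend on the framework. Methods that assemble local patches [5, 13] work well on large molecules, but we know of no size-independent bound for them. At bounded degree, Abbe et al. [1] proved that relative group elements on a grid can be partly recovered at arbitrary distances. Their problem has no unknown lengths.

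In this paper, we show that the error need not grow. Suppose that $d\ge3$, that the atoms fill a bi-Lipschitz image of a ball with a sufficiently high but bounded density, and that all pairs within range are measured. Suppose that the errors in (1) have a common law on $[-\tau,\tau]$, with $\tau$ below a constant independent of $n$, and that $n$ independent draws from this law are available. Then a randomized algorithm, polynomial in $n$ and $1/\tau$, achieves

$$\mathbb E\,[\mathrm{RMSD}^2]\le C\tau^2, \tag{2}$$

where $C$ does not depend on $n$. The configuration is deterministic, the shape may be nonconvex, and no positions are known in advance. The noise law need not be symmetric, centred or continuous.

The constants are not meant for practical use. The result does not cover the 20% noise level, the random deletion of pairs or the unbounded noise in the experiments of [11], and it makes no claim about the relaxation used there.

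The proof has two main ideas.

- We turn each reading into a random complex number of which every holomorphic function has the correct mean, up to the calibration error. For Gaussian errors and entire functions, this was done by Stefanski [21] by adding imaginary noise. We need variables that stay in a small disc, and we construct them for any bounded law by dividing by its Laplace transform, as in the theory of convolution equations [15].
- We feed these numbers into a map that is holomorphic on a polydisc whose radius does not shrink with $n$. Harmonic coordinates [6] provide such a map, because they solve a linear equation. In these coordinates the unknown geometry is smooth, so the remaining nonlinear step can be carried out after averaging.

Harmonic coordinates have been used to smooth rough media in [19]. Our variance estimate follows the use of Poincaré and Meyers inequalities in stochastic homogenization [17, 8].

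Section 2 states the model and constructs a triangulation from the shortest readings. Section 3 introduces the complex randomization and reconstructs interior balls. Section 4 assembles these balls and proves (2). Section 5 treats the computational cost and the lower bound, and section 6 concludes.

## 2 Preliminaries

In this section, we fix the model and collect the geometric and analytic tools that we need.

**Assumption 1.** Let $d\ge3$, $\Lambda\ge1$ and $K\ge1$.

(a) The atoms are distinct points of $\Omega=\Psi(B(0,R))$, where $R\ge2\Lambda$ and $\Psi$ is a bijection of $\mathbb R^d$ such that $\Psi$ and $\Psi^{-1}$ are $\Lambda$-Lipschitz. The set $\Omega$ is unknown.

(b) Every point of $\Omega$ is within distance $r_0$ of an atom, and every unit ball contains at most $K$ atoms. The set $\mathcal E$ is nonrandom and contains all pairs at distance at most $1$.

(c) The errors in (1) are independent with a common law $\nu$ on $[-\tau,\tau]$, where $0<\tau\le\tau_0$. We are also given a *calibration sample* of $n$ further independent draws from $\nu$.

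Here $r_0>0$ is a sufficiently small constant depending only on $d$ and $\Lambda$. The small constant $\tau_0$ and the generic positive constants $c,C$ depend only on $d,\Lambda,K$. The algorithm is given $d,\Lambda,K$ and $\tau$.

If $\nu$ is known, the calibration sample can be simulated. Some information on $\nu$ is necessary, since translating $\nu$ has the same effect on (1) as dilating the molecule.

Let $\delta(p):=\operatorname{dist}(p,\mathbb R^d\setminus\Omega)$. For $p\in\Omega$, define $\gamma_p(t):=\Psi((1-t/R)\Psi^{-1}(p))$ for $0\le t\le R$. This curve is $\Lambda$-Lipschitz, joins $p$ to $\Psi(0)$, and satisfies

$$\delta(\gamma_p(t))\ge\max\{t/\Lambda,\ \delta(p)/\Lambda^2\}. \tag{3}$$

Set $s:=10^{-3}$ and $\sigma:=10^{-2}$, and take $\tau_0\le\log2$. A *pilot quantity* is one computed only from the readings that are at most $s$. Such readings come from pairs at distance at most $2s$. Throughout sections 2 to 4 we condition on the errors of all these pairs. Our estimates for pilot quantities hold for every value of those errors.

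Join two atoms if their reading is at most $s/16$. Let $H$ be the resulting graph distance, and let $N(v,k):=\{i:H(v,i)\le k\}$. Then

$$8|x_i-x_j|/s\le H(i,j)\le\big\lceil 64\Lambda^2|x_i-x_j|/s\big\rceil. \tag{4}$$

For the upper bound, join $x_i$ to $x_j$ by the image of a segment under $\Psi$, cut it into pieces of length at most $s/64$, and replace each cut point by a nearest atom.

**Lemma 1.** *Let $1\le k\le2R$. The set $N(v,k)$ has between $ck^d$ and $Ck^d$ elements and contains the vertices of a simplex of volume at least $ck^d$. Suppose that two maps $y,y'$ on $N(v,k)$ are within root mean square distances $\varepsilon,\varepsilon'$ of $\mathcal Ix,\mathcal I'x$, where $\mathcal I,\mathcal I'$ are isometries. Let $S$ be an isometry minimizing $\sum_{i\in N(v,k)}|Sy_i'-y_i|^2$. Then*

$$|\mathcal I^{-1}S\mathcal I'p-p|\le C(\varepsilon+\varepsilon')\big(1+|p-x_v|/k\big)\qquad\forall\,p\in\mathbb R^d. \tag{5}$$

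*Proof.* By (3) and (4), $N(v,k)$ lies in $B(x_v,k)$ and contains all atoms of a ball in $\Omega$ of radius $c_0k$, where $c_0$ depends only on $\Lambda$. Inside this ball, take $d+1$ small balls of radius proportional to $k$ around the vertices of a regular simplex. Since $r_0$ is small, each contains at least $ck^d$ atoms. This proves the first assertions.

The affine map $p\mapsto\mathcal I^{-1}S\mathcal I'p-p$ has root mean square at most $2(\varepsilon+\varepsilon')$ on $N(v,k)$. Its norm is therefore at most $C(\varepsilon+\varepsilon')$ at some atom of each small ball. Affine interpolation gives (5). ∎

We call $S$ the *alignment* of $y'$ with $y$. When alignments are composed, we use the following inequality, valid for any isometries $E_j$:

$$|E_0E_1\cdots E_mp-p|\le\sum_{j=0}^m|E_jp-p|. \tag{6}$$

We also use classical *trilateration*. Suppose that a finite set has diameter at most $C\ell$ and contains a simplex of volume at least $c\ell^d$, and that the numbers $\rho_{ij}$ approximate its distances within $C\tau\ell$. For points $v_0,\dots,v_d$ of the set, put

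$$u_i:=\tfrac12\big(\rho_{v_0i}^2+\rho_{v_0v_j}^2-\rho_{iv_j}^2\big)_{j=1}^d,\qquad G:=[u_{v_1}\ \cdots\ u_{v_d}].$$

Choose these points to maximize $\det G$, and set $y_i:=G^{-1/2}u_i$. For small $\tau$, the eigenvalues of $G$ are of order $\ell^2$. With exact distances the formula gives an isometric copy of the set. Hence $y$ is uniformly within $C\tau\ell$ of such a copy.

**Lemma 2.** *For every fixed $k$ and every atom $v$, there is a pilot map on $N(v,k)$ that is uniformly within $C_k\tau$ of an isometric image of the true positions.*

*Proof.* All pairs in $N(v,2)$ have readings at most $s$, so trilateration applies to this set. If $H(v,w)=1$, then $N(v,1)\subset N(v,2)\cap N(w,2)$. Align the maps on these overlaps along shortest paths from $v$, and use (5) and (6). ∎

We call these maps *local charts*. Next we construct a triangulation. Stabilizing a Delaunay triangulation by moving its vertices away from degenerate positions is a known device; see [4].

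**Lemma 3.** *There are a pilot collection $\mathcal T$ of $d$-simplices with vertices among the atoms, and a pilot metric $\rho$ on these vertices (possibly taking the value $\infty$), with the following properties.*

*(a) Placed at the true positions, the simplices form a geometric simplicial complex. Their edges have lengths in $[\sigma/3,8\sigma]$ and their volumes are at least $c$.*

*(b) Their union $|\mathcal T|$ contains $\{\delta\ge1\}$.*

*(c) We have $\rho(v,w)\ge(1-C\tau)|x_v-x_w|$. If $[x_v,x_w]\subset|\mathcal T|$, then $\rho(v,w)\le(1+C\tau)|x_v-x_w|$.*

*Proof.* By (4) and Lemma 2, local charts describe the unit ball around each atom with error $O(\tau)$. The "computed" quantities below are read from these charts, with one fixed computed distance for each nearby pair.

Choose a maximal set of atoms whose computed mutual distances are at least $\sigma$. Treat these atoms in turn. For each one, select a *vertex* among the atoms within computed distance $\sigma/4$ of it. However the selection is made, the vertices are $\sigma/3$-separated, and every point of $\Omega$ is at distance less than $2\sigma$ from one of them.

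When a vertex is to be selected, consider the sets of at most $d+1$ earlier vertices that have computed diameter at most $21\sigma$ and lie within computed distance $22\sigma$ of the atom being treated. Their number is bounded in terms of $d$. A set of at most $d$ vertices forbids its affine hull, and a set of $d+1$ vertices forbids its circumsphere.

By (3), the candidates include all atoms of a ball in $\Omega$ whose radius depends only on $\Lambda$. For a small $\theta=\theta(d,\Lambda)$, a comparison of volumes gives a point in the inner half of this ball at distance at least $4\theta$ from all forbidden sets. Taking $r_0\le\theta$, some candidate is at distance at least $3\theta$ from them. Select a candidate whose computed distances to them are at least $2\theta$. Its true distances are then at least $\theta$.

These comparisons of computed and true distances are valid for small $\tau$. Indeed, by induction the simplices that define the forbidden sets have volumes bounded below, so their hulls and circumspheres depend in a Lipschitz way on their vertices.

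Consequently, any $d+1$ vertices of diameter at most $20\sigma$ span a volume of at least $c$. For any $d+2$ such vertices, the determinant with rows $(1,x_v^T,|x_v|^2)$ has absolute value at least $c$. Thus the test of whether one of them lies inside the circumsphere of the others is decided correctly in a local chart.

Let $\mathcal T$ consist of the simplices whose computed circumradius is at most $3\sigma$ and whose circumball has no vertex in its interior. They are cells of the true Delaunay subdivision of the vertices, which gives (a).

A point $p$ with $\delta(p)\ge1$ lies in the convex hull of the vertices, hence in a Delaunay cell. If the circumradius of that cell exceeded $2\sigma$, its circumball would contain a vertex-free open ball of radius $2\sigma$ centred in $\Omega$, which is impossible. So the cell is a simplex of $\mathcal T$, and (b) holds.

Finally, give each simplex the flat metric determined by its computed edge lengths, and place on it a barycentric grid of spacing of order $\tau$. Join grid points of a common simplex by their distance in that metric, and let $\rho$ be the shortest path distance. The flat metrics agree with the true one up to a factor $1+O(\tau)$, which gives the lower bound in (c). A segment of length $t$ meets at most $C(1+t)$ simplices, and moving each of its break points to a grid point of the same face costs $O(\tau)$. This gives the upper bound. ∎

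Since $2s<\sigma/3$ and $8\sigma<1$, all edges of $\mathcal T$ are measured. Moreover, their errors are still independent with law $\nu$ after our conditioning.

We end with two classical results. The first follows from the minimum modulus theorem [14, Chapter I, Theorem 11]. If $M$ is entire and $M(0)=1$, then for every $r>0$ there is $r'\in[r,2r]$ such that

$$\min_{|t|=r'}\log|M(t)|\ge-C\max_{|t|\le4er}\log|M(t)|, \tag{7}$$

with an absolute constant $C$.

The second is the interior estimate of Meyers [16]. Write $B_r:=B(0,r)$, and let $2\le p<\infty$ and $1/p_*=1/p+1/d$. If $\|a-I\|_\infty$ is small enough in terms of $d$ and $p$, then every $H^1$ solution of $-\operatorname{div}(a\nabla u)=h_0-\operatorname{div}h_1$ in $B_{7/2}$ satisfies

$$\|\nabla u\|_{L^p(B_3)}\le C_p\big(\|\nabla u\|_{L^2}+\|h_1\|_{L^p}+\|h_0\|_{L^{p_*}}\big), \tag{8}$$

with the norms on the right taken over $B_{7/2}$. The proof uses cutoffs, the Calderón–Zygmund inequality and a Neumann series in $a-I$, so it applies equally to complex $a$.

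## 3 A complex randomization of the measured distances

In this section, we replace the readings on the edges of $\mathcal T$ by complex variables, and use them to reconstruct large interior balls.

For an edge $e=(v,w)$ of $\mathcal T$, put $\rho_e:=\rho(v,w)$ and

$$z_e^*:=\log\big(|x_v-x_w|/\rho_e\big).$$

By Lemma 3, $|z_e^*|\le L\tau$ for a constant $L$. We observe $\zeta_e:=\log(b_e/\rho_e)=z_e^*+\xi_e$.

Let $\hat\nu$ be the empirical law of the calibration sample, and let $M(t):=\int e^{t\xi}\,d\hat\nu(\xi)$. Since $|M(t)|\le e^{\tau|t|}$, (7) gives radii $r_k\in[k/\tau,2k/\tau]$ such that $|M(t)|\ge e^{-Ck}$ on $|t|=r_k$. Define

$$p_k(\zeta):=\frac{k!}{2\pi \mathrm i}\oint_{|t|=r_k}\frac{e^{t\zeta}}{M(t)}\,\frac{dt}{t^{k+1}},\qquad k\ge1. \tag{9}$$

The contour may enclose zeros of $M$. The function $p_k$ is real on the real line. Integration against $\hat\nu$ cancels $M$, so

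$$\int p_k(z+\xi)\,d\hat\nu(\xi)=z^k. \tag{10}$$

Since $k!\le k^k$, there is a constant $C_0\ge L$ such that

$$|p_k(\zeta)|\le(C_0\tau)^k,\qquad|p_k'(\zeta)|\le\frac{2k}\tau(C_0\tau)^k\qquad\text{for }|\zeta|\le(L+1)\tau. \tag{11}$$

Set $\eta:=10C_0\tau$. Independently for each edge, draw an angle $\vartheta_e$ whose density with respect to $d\vartheta/2\pi$ is

$$1+2\sum_{k\ge1}\eta^{-k}p_k(\zeta_e)\cos k\vartheta, \tag{12}$$

and put $\tilde z_e:=\eta e^{\mathrm i\vartheta_e}$. By (11), the function (12) lies between $7/9$ and $11/9$, so it is a probability density.

**Proposition 1.** *Let $\mathcal G$ be a holomorphic map from a neighbourhood of the polydisc $\mathbb D:=\{z:|z_e|\le\eta\ \forall e\}$ into a Hilbert space. Suppose that $\sum_e\|\partial_e\mathcal G(z)\|^2\le\lambda^2$ on $\mathbb D$. Then*

$$\big(\mathbb E\,\|\mathcal G(\tilde z)-\mathcal G(z^*)\|^4\big)^{1/4}\le C\tau\lambda .$$

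*Proof.* Condition on the calibration sample. The angles are independent, and the density $\pi_e$ of $\vartheta_e$ is the average of (12) over $\xi_e\sim\nu$. By (10), the average over $\xi_e\sim\hat\nu$ would be the Poisson kernel

$$P_e(\vartheta)=1+2\sum_{k\ge1}(z_e^*/\eta)^k\cos k\vartheta .$$

By (11), $\|\pi_e-P_e\|_\infty\le\epsilon:=W_1(\nu,\hat\nu)/\tau$, where $W_1$ is the Wasserstein distance. Now $\epsilon$ is at most twice the uniform distance between the two distribution functions. Hence the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\,\epsilon^4\le C/n^2$.

For $t\in[0,1]$, let $\mathbb E_t$ denote expectation under the product of the densities $\pi_e^t:=(1-t)P_e+t\pi_e$. These lie in $[1/2,3/2]$. The Poincaré inequality on the circle therefore holds for each of them with constant $3$, and by tensorization it holds for their product. In particular,

$$\mathbb E_t\|\mathcal G-\mathbb E_t\mathcal G\|^2\le\sum_e\mathbb E_t\operatorname{Var}_e\mathcal G\le3\eta^2\lambda^2,$$

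where $\operatorname{Var}_e$ is the variance in $\vartheta_e$ alone.

Poisson's formula, applied in each variable, gives $\mathbb E_0\mathcal G=\mathcal G(z^*)$. Each $\pi_e-P_e$ has integral zero, and $\mathcal T$ has at most $Cn$ edges. Therefore

$$\Big\|\frac{d}{dt}\mathbb E_t\mathcal G\Big\|\le2\epsilon\sum_e(\mathbb E_t\operatorname{Var}_e\mathcal G)^{1/2}\le C\epsilon\sqrt n\,\eta\lambda .$$

Thus $u:=\|\mathcal G(\tilde z)-\mathcal G(z^*)\|$ satisfies $\mathbb E_1u\le C\eta\lambda(1+\sqrt n\,\epsilon)$.

The gradient of $u$ in the angles has norm at most $\eta\lambda$. The Poincaré inequality, applied to $u-\mathbb E_1u$ and then to its square, bounds the fourth central moment of $u$ by $C(\eta\lambda)^4$. Averaging over the calibration sample completes the proof. ∎

### 3.1 A harmonic coordinate method for interior subproblems

In this subsection, we fix a vertex $o$ of $\mathcal T$ and a length $\ell\ge100$ such that $B(x_o,8\ell)\subset|\mathcal T|$. We divide all lengths by $\ell$ and put the origin at $x_o$. The simplices then have volume of order $\ell^{-d}$.

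Let $\mathcal T(t)$ consist of the simplices whose vertices are all within rescaled $\rho$-distance $t$ of $o$. Let $U$ be the interior of $|\mathcal T(4)|$, and let $U':=|\mathcal T(5/4)|$. Call the edges of $\mathcal T(5/2)$ *active*. By Lemma 3,

$$B_{7/2}\subset U\subset B_5,\qquad B_{1.2}\subset U'\subset B_{1.3}.$$

Moreover, every simplex that meets $B_2$ has only active edges, and every simplex with an active edge lies in $B_3$.

Apply trilateration with the distances $\rho$ to the vertices of $\mathcal T(4)$. Translate the result so that $o$ goes to $0$, and extend it affinely to each simplex. After an orthogonal change of the true coordinates, the resulting pilot map $y$ satisfies

$$|y-\mathrm{id}|\le C\tau,\qquad|\nabla y|\le C\quad\text{on }U. \tag{13}$$

The second bound follows from the trilateration formula and the triangle inequality for $\rho$.

For $z\in\mathbb D$, give each active edge the complex length $\rho_ee^{z_e}$ and each other edge the length $\rho_e$. On each simplex there is a unique complex symmetric matrix $g$ such that $(x_v-x_w)^Tg\,(x_v-x_w)$ is the square of the length given to $(v,w)$, for all its edges. Put

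$$a(z):=\sqrt{\det g}\;g^{-1}.$$

By Lemma 3(a), $a$ is holomorphic near $\mathbb D$, with $|a-I|\le C\tau$ and $|\partial_ea|\le C$. Let $f(z)\in y+H_0^1(U;\mathbb C^d)$ be the solution of

$$\int_U a(z)\nabla f^j\cdot\nabla\psi=0\qquad\forall\,\psi\in H_0^1(U),\quad j=1,\dots,d. \tag{14}$$

Products of complex vectors are bilinear here and below. By the Lax–Milgram theorem, $f(z)$ exists, is holomorphic near $\mathbb D$, and satisfies $\|f(z)\|_{H^1(U)}\le C$.

The true coordinates serve only for the analysis. The measure $a\nabla u\cdot\nabla\psi\,dx$ is the energy density of the metric $g$, so it can be computed in barycentric coordinates from the given lengths alone.

Put $F:=f(z^*)$. The coefficient $a(z^*)$ is real and equals $I$ on $B_2$. Split $F$ into the solutions with boundary values $\mathrm{id}$ and $y-\mathrm{id}$. The first is within $C\tau$ of $\mathrm{id}$ in $H^1$ by the energy estimate. The second is bounded by $C\tau$ by (13) and the maximum principle. Since $F-\mathrm{id}$ is harmonic on $B_2$,

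$$\|F-\mathrm{id}\|_{C^j(B_{3/2})}\le C_j\tau\qquad\text{for every }j. \tag{15}$$

Hence $F$ is a diffeomorphism on $B_{3/2}$, and $F(U')\supset B_{1.15}$. On $B_{1.15}$ define

$$\Phi:=F^{-1},\qquad A:=\Big(\frac{\nabla F\,\nabla F^T}{\det\nabla F}\Big)\circ\Phi .$$

Then $\|A-I\|_{C^j}\le C_j\tau$. For every continuous $\phi$ supported in $\overline B_{1.1}$, a change of variables gives

$$\int_{U'}\phi(F)\,\nabla F\,\nabla F^T=\int\phi\,A . \tag{16}$$

The field $A$ determines $\Phi$ up to an isometry. Indeed, $G:=\nabla\Phi^T\nabla\Phi$ equals $(\det A)^{1/(d-2)}A^{-1}$, and $\partial_j\partial_k\Phi=\sum_l\Gamma^l_{jk}\partial_l\Phi$, where $\Gamma^l_{jk}$ are the Christoffel symbols of $G$. For $|q|\le1$, solve

$$J_j'(t)=\sum_{k,l}q_k\,\Gamma^l_{jk}(tq)\,J_l(t),\quad J(0)=G(0)^{1/2},\qquad\text{and set}\quad \mathcal D[A](q):=\int_0^1J(t)q\,dt, \tag{17}$$

where $J_j$ are the columns of $J$. Then $\mathcal D[A]=\mathcal I\circ\Phi$ for an isometry $\mathcal I$.

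Formula (17) makes sense for every real symmetric field within $1/4$ of $I$ in $C^1(\overline B_1)$. By Gronwall's inequality, $\mathcal D$ is Lipschitz from this set of fields into $C^0(\overline B_1)$.

To estimate $A$, fix $\kappa\in C_c^\infty(B_1)$ with integral $1$ and vanishing moments of orders $1,\dots,4d+5$. Fix also $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$. Extend $\kappa$ to $\mathbb C^d$ by

$$\kappa(q+\mathrm iq'):=\chi(q')\big(\kappa(q)+\mathrm i\,q'\cdot\nabla\kappa(q)\big).$$

This extension is smooth and compactly supported, and its differential at real points is complex linear. The same holds for its derivatives in $q$. Put

$$h:=\tfrac1{10}\,\ell^{-1/(4d+6)},\qquad\kappa_h:=h^{-d}\kappa(\cdot/h).$$

> **Algorithm 1: An interior chart.** Given $o$, $\ell$ and $\tilde z$.
>
> **Step 1.** Set $\tilde a:=a(\tilde z)$ and solve (14) for $\tilde f:=f(\tilde z)$.
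>
> **Step 2.** For $|q|\le1$, set
> $$\hat A(q):=\operatorname{Re}\int_{U'}\kappa_h(q-\tilde f)\,\nabla\tilde f\,\tilde a\,\nabla\tilde f^T .$$
> If $\|\hat A-I\|_{C^1(\overline B_1)}>1/4$, replace $\hat A$ by $I$.
>
> **Step 3.** Set $\hat X:=\mathcal D[\hat A]\circ\Pi\circ\operatorname{Re}\tilde f$, where $\Pi$ is the projection onto $\overline B_1$.
>
> **Step 4.** For each vertex $v$ of $\mathcal T(1/2)$, take the least squares affine fit of $\hat X$ on one simplex of $\mathcal T(1/2)$ containing $v$. Let $\hat x_v$ be $\ell$ times its value at $v$.

The next lemma shows that $\tilde f$ is close to $F$, and that smooth averages of its energy density are more accurate still.

**Lemma 4.** *We have*

$$\big(\mathbb E\,\|\tilde f-F\|_{L^2(U)}^4\big)^{1/4}\le C\tau/\ell . \tag{18}$$

*Let $\phi\in C_c^2(\mathbb C^d)$ have a complex linear differential at real points, and put $Q(z):=\int_{U'}\phi(f)\,\nabla f\,a\,\nabla f^T$. Then*

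$$\big(\mathbb E\,|Q(\tilde z)-Q(z^*)|^2\big)^{1/2}\le C\tau\,\ell^{-3/2}\,\|\phi\|_{C^2}. \tag{19}$$

*Proof.* Let $z\in\mathbb D$. By (8) with $p=\max\{8,d+1\}$ and Morrey's inequality,

$$\|\nabla f\|_{L^8(B_3)}+\|f\|_{L^\infty(B_3)}\le C. \tag{20}$$

Only the active edges affect $f$. For such an edge $e$, let $S_e\subset B_3$ be the union of the simplices containing it. These sets have volume at most $C\ell^{-d}$ and bounded overlap.

Given $h_0,h_1\in L^2(U)$, let $\psi\in H_0^1(U;\mathbb C^d)$ solve $-\operatorname{div}(a\nabla\psi)=h_0-\operatorname{div}h_1$ componentwise. Then $\|\nabla\psi\|_{L^2}\le C(\|h_0\|_{L^2}+\|h_1\|_{L^2})$. Differentiating (14) in $z_e$ and testing with $\psi$, we obtain

$$\Big|\int_Uh_0\cdot\partial_ef+h_1\cdot\nabla\partial_ef\Big|\le C\int_{S_e}|\nabla f|\,|\nabla\psi| . \tag{21}$$

Take $h_1=0$ and $\|h_0\|_{L^2}=1$. For $p=2d/(d-2)$ we have $p_*=2$, so (8) gives $\|\nabla\psi\|_{L^p(B_3)}\le C$. By (21), Hölder's inequality and duality,

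$$\|\partial_ef\|_{L^2(U)}\le C|S_e|^{1/d}\,\|\nabla f\|_{L^2(S_e)} .$$

Thus $\sum_e\|\partial_ef\|_{L^2(U)}^2\le C\ell^{-2}$, and Proposition 1 gives (18).

For (19), assume that $\|\phi\|_{C^2}=1$. Define

$$\varphi:=\phi(F)+\nabla\phi(F)\cdot(f-F),\qquad Q_1(z):=\int_{U'}\varphi\,\nabla f\,a\,\nabla f^T .$$

The map $Q_1$ is holomorphic, $Q_1(z^*)=Q(z^*)$, and $|\varphi|\le C$ on $U'$ by (20).

Fix an entry of $Q_1$. Its derivative in $z_e$ has two parts. The part containing $\partial_ea$ is bounded by $C\int_{S_e}|\nabla f|^2$. The other part is the integral on the left of (21), for functions $h_0,h_1$ that are supported in $U'$, do not depend on $e$, and satisfy

$$|h_0|\le C|\nabla f|^2,\qquad|h_1|\le C|\nabla f|.$$

By (20), both are bounded in $L^4$, so (8) gives $\|\nabla\psi\|_{L^4(B_3)}\le C$. The Cauchy–Schwarz inequality on each $S_e$ now yields

$$\sum_e|\partial_eQ_1|^2\le C\ell^{-d}\int_{B_3}|\nabla f|^2\big(|\nabla f|+|\nabla\psi|\big)^2\le C\ell^{-3}.$$

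By Proposition 1, (19) holds with $Q_1$ in place of $Q$.

Finally, the assumption on $\phi$ gives $|\phi(f)-\varphi|\le C|f-F|^2$. Hence, by (20),

$$|Q-Q_1|\le C\,\|f-F\|_{L^\infty(U')}^{1/2}\,\|f-F\|_{L^2(U')}^{3/2}\,\|\nabla f\|_{L^8(U')}^2\le C\,\|f-F\|_{L^2(U)}^{3/2}.$$

At $z=\tilde z$, the root mean square of the right side is at most $C(\tau/\ell)^{3/2}$ by (18). This proves (19). ∎

**Proposition 2.** *Suppose that Assumption 1 holds, $\ell\ge100$ and $B(x_o,8\ell)\subset|\mathcal T|$. Then there is an isometry $\mathcal I$ such that, in the original units, the output of Algorithm 1 satisfies*

$$\mathbb E\sum_v|\hat x_v-\mathcal Ix_v|^2\le C\tau^2\ell^d,$$

*where $v$ runs over the vertices of $\mathcal T(1/2)$.*

*Proof.* We first bound $\hat A$ before its possible replacement in Step 2. For $|q|\le1$ and $|\alpha|\le d+1$, apply (16) and (19) to $\phi=\partial_q^\alpha\kappa_h(q-\cdot)$. Its $C^2$ norm is at most $Ch^{-2d-3}$. Integrating the squared bounds over $q$, and using the embedding of $H^{d+1}(B_1)$ in $C^1(\overline B_1)$, we get

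$$\big(\mathbb E\,\|\hat A-\kappa_h*A\|_{C^1(\overline B_1)}^2\big)^{1/2}\le C\tau\,\ell^{-3/2}h^{-2d-3}\le C\tau/\ell .$$

The vanishing moments and (15) give $\|\kappa_h*A-A\|_{C^1(\overline B_1)}\le C\tau h^{4d+6}\le C\tau/\ell$. Therefore

$$\mathbb E\,\|\hat A-A\|_{C^1(\overline B_1)}^2\le C\tau^2/\ell^2. \tag{22}$$

Since $\|A-I\|_{C^1}\le1/8$ for small $\tau$, the replacement in Step 2 does not increase this error.

On $B_{0.9}$ we have $\Pi\circ F=F$ and $\mathcal D[A]\circ F=\mathcal I$. Both $\mathcal D$ and $\Phi$ are Lipschitz, so

$$|\hat X-\mathcal I|\le C\,\|\hat A-A\|_{C^1(\overline B_1)}+C\,|\tilde f-F|\quad\text{on }B_{0.9}.$$

By (18) and (22), $\mathbb E\,\|\hat X-\mathcal I\|_{L^2(B_{0.9})}^2\le C\tau^2/\ell^2$.

The fit in Step 4 reproduces the affine map $\mathcal I$. Its squared error at a vertex of a simplex $T$ is thus at most $C\ell^d\int_T|\hat X-\mathcal I|^2$. Summing over the vertices and restoring the units proves the claim. ∎

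## 4 Molecular conformation problems

In this section, we assemble the charts into an estimate of the whole molecule. Each chart will have a size proportional to its distance from the boundary, so that most atoms are reached after a few alignments.

Call a $(d-1)$-face of $\mathcal T$ a *boundary face* if it belongs to only one simplex. These faces form the boundary of $|\mathcal T|$. Let $\beta(v)$ be the $H$-distance from the atom $v$ to the nearest vertex of a boundary face. Then

$$c\,(1+\delta(x_v))\le1+\beta(v)\le C\,(1+\delta(x_v)). \tag{23}$$

Indeed, boundary faces lie in $\{\delta\le1\}$ by Lemma 3(b), which with (4) gives the lower bound. For the upper bound, move inward and outward from $x_v$ along the image of a ray under $\Psi$. Within distance $C(1+\delta(x_v))$ we find a point with $\delta\ge1$ and a point at distance more than $1$ from $\Omega$. The first is in $|\mathcal T|$ and the second is not, so the segment between them meets a boundary face.

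For a large constant $C_1$, put

$$k(v):=1+\lfloor\beta(v)/C_1\rfloor,\qquad V(v):=N(v,2k(v)).$$

By (23), we can choose $C_1$ so that the following hold:

- $k(v)\le R$;
- $k(w)\asymp k(v)$ for all $w\in V(v)$;
- $k(v)\ge100$ implies $\delta(x_v)\ge8k(v)+2$.

Call $v$ and $w$ *linked* if $H(v,w)\le k_{vw}:=\min\{k(v),k(w)\}$. In that case $N(v,k_{vw})\subset V(v)\cap V(w)$. A *chain* is a sequence $v_0,\dots,v_m$ in which consecutive atoms are linked. Its *cost for the atom $i$* is

$$\sum_{j=0}^m\Big(1+\frac{H(i,v_j)}{k(v_j)}\Big).$$

> **Algorithm 2: Reconstruction of the molecule.** Given the readings and the calibration sample.
>
> **Step 1.** Construct $\mathcal T$ and $\rho$ as in Lemma 3, and draw $\tilde z$ by (12).
>
> **Step 2.** For each atom $v$, compute a chart $\hat x^v$ on $V(v)$. If $k(v)<100$, use the local chart. Otherwise run Algorithm 1 with $\ell=k(v)$ and a vertex $o$ within distance $1$ of $x_v$. Then place each atom of $V(v)$ by its barycentric coordinates, computed in a local chart, with respect to a simplex within distance $1$ of it.
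>
> **Step 3.** Choose a maximal set $\mathcal W$ of atoms of which no two distinct ones are linked. For each atom $i$, choose $w(i)\in\mathcal W$ equal or linked to $i$.
>
> **Step 4.** For a root atom $v_0$, let $\operatorname{cost}(i)$ be the least cost for $i$ of a chain from $v_0$ to $w(i)$. Choose the root that minimizes $\sum_i\operatorname{cost}(i)^2$.
>
> **Step 5.** For each $i$, take such a cheapest chain $v_0,\dots,v_m$. Let $S_j$ be the alignment of $\hat x^{v_{j+1}}$ with $\hat x^{v_j}$ on $N(v_j,k_{v_jv_{j+1}})$. Output
> $$\hat x_i:=S_0S_1\cdots S_{m-1}\,\hat x_i^{w(i)}.$$

All choices in Steps 3 and 4 are pilot quantities.

**Lemma 5.** *We have $\sum_{w\in\mathcal W}|V(w)|\le Cn$ and $\sum_i\operatorname{cost}(i)^2\le Cn$.*

*Proof.* Fix $i$. The atoms $w\in\mathcal W$ with $i\in V(w)$ have $k(w)\asymp k(i)$. They lie within $H$-distance $Ck(i)$ of $i$, and their mutual $H$-distances are at least $ck(i)$. By (4) and Assumption 1(b), there are at most $C$ of them. This gives the first bound.

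For the second, it suffices to consider the root nearest to $\Psi(0)$. Write $\delta_i:=\delta(x_i)$. Define $t_0:=0$ and

$$t_{j+1}:=\min\{R,\ t_j+c_1(1+\delta_i+t_j)\},$$

and let $u_j$ be an atom nearest to $\gamma_{x_i}(t_j)$. By (3), (4) and (23),

$$k(u_j)\ge c(1+\delta_i+t_j),\qquad H(i,u_j)\le C(1+t_j).$$

If $r_0\le s/(256\Lambda^2)$, then (4) also gives

$$H(u_j,u_{j+1})\le\big\lceil\tfrac12+Cc_1(1+\delta_i+t_j)\big\rceil .$$

So consecutive atoms $u_j$ are linked when $c_1$ is small.

Reversing this sequence and appending $w(i)$ gives a chain from the root to $w(i)$. Each of its members contributes at most $C$ to the cost. Since $1+\delta_i+t_j$ grows geometrically,

$$\operatorname{cost}(i)\le C\log\frac{CR}{1+\delta_i}.$$

At most $CtR^{d-1}$ atoms have $1+\delta_i\le t$, and $n\ge cR^d$. Summing over dyadic values of $t$ proves the second bound. ∎

**Theorem 1.** *Let $d\ge3$ and $\Lambda\ge1$. There is $r_0>0$, and for each $K$ there are $\tau_0>0$ and $C$, such that under Assumption 1 the output of Algorithm 2 satisfies*

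$$\mathbb E\,[\mathrm{RMSD}^2]\le C\tau^2 .$$

*The constants do not depend on $n$, $R$, the configuration or the law $\nu$. The expectation is over the errors, the calibration sample and the randomization (12).*

*Proof.* For each $v$, there is an isometry $\mathcal I_v$ such that the root mean square distance $\varepsilon_v$ between $\hat x^v$ and $\mathcal I_vx$ on $V(v)$ satisfies

$$\mathbb E\,\varepsilon_v^2\le C\tau^2. \tag{24}$$

If $k(v)<100$, this is Lemma 2. Otherwise $B(x_o,8\ell)\subset\{\delta\ge1\}\subset|\mathcal T|$, so Proposition 2 applies. By (4), the simplices used in Step 2 belong to $\mathcal T(1/2)$. The computed barycentric coordinates are bounded and have error $O(\tau)$. Each vertex is used for at most $C$ atoms, and $|V(v)|\ge c\ell^d$. This gives (24).

Fix $i$ and its chain, and put $E_j:=\mathcal I_{v_j}^{-1}S_j\mathcal I_{v_{j+1}}$. By Lemma 1, the set on which $S_j$ is fitted contains a fixed fraction of each of $V(v_j)$ and $V(v_{j+1})$. Hence (4) and (5) give

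$$|E_jx_i-x_i|\le C(\varepsilon_{v_j}+\varepsilon_{v_{j+1}})\Big(1+\frac{H(i,v_j)}{k(v_j)}\Big).$$

By (6),

$$|\hat x_i-\mathcal I_{v_0}x_i|\le|\hat x_i^{w(i)}-\mathcal I_{w(i)}x_i|+\sum_j|E_jx_i-x_i| .$$

The chain is fixed under our conditioning. Therefore (24) and Minkowski's inequality bound the mean square of the last sum by $C\tau^2\operatorname{cost}(i)^2$. No independence between charts is needed. Summing over $i$ and using Lemma 5, we obtain

$$\mathbb E\sum_i|\hat x_i-\mathcal I_{v_0}x_i|^2\le2\sum_{w\in\mathcal W}|V(w)|\,\mathbb E\,\varepsilon_w^2+C\tau^2\sum_i\operatorname{cost}(i)^2\le C\tau^2n .$$

This holds for every value of the errors on which we conditioned, and the theorem follows. ∎

## 5 Computational cost and a lower bound

In this section, we show that the continuous steps can be discretized at polynomial cost, and that the order $\tau$ cannot be improved.

**Proposition 3.** *Under Assumption 1, with $d,\Lambda,K$ fixed, Algorithm 2 can be implemented with a number of real arithmetic operations polynomial in $n$ and $1/\tau$, so that the bound of Theorem 1 still holds.*

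*Proof.* The pilot constructions, the shortest chains and the alignments have polynomial cost. It is enough to compute the output of Algorithm 1 to accuracy $\tau$.

Truncating (12) at $k=O(\log n)$ changes the densities by at most $n^{-1/2}$, which the proof of Proposition 1 allows. For these $k$, and in the variable $\tau t$, the integrands in (9) and their derivatives are polynomially bounded. Suitable radii can thus be found on a grid of polynomial size, and the coefficients in (12) can be found by quadrature. Rounding the angles is harmless, since $f(z)$ is Lipschitz in $z$.

Next, solve (14) by piecewise linear finite elements on a uniform refinement of $\mathcal T(4)$. We use the original units and write $\Delta$ for the mesh size. Two regularity facts control the error.

- Every boundary point of $U$ touches a simplex of $\mathcal T$ outside $U$. The usual reverse Hölder argument and Gehring's lemma [7, Chapter V] therefore apply up to the boundary. They give $\|\nabla\tilde f\|_{L^{p_0}(U)}\le n^C$ for a constant $p_0>2$.
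- Inside each simplex the coefficients are constant. Hence $|\nabla^2\tilde f|\le n^Ct^{-1-d/2}$ at distance at least $t$ from the faces.

The points within distance $Ct$ of the faces have measure $O(nt)$. For $\Delta\le t$, Céa's lemma and the Scott–Zhang interpolant [20] thus bound the $H^1$ error by

$$n^C\big(\Delta\,t^{-1-d/2}+t^{1/2-1/p_0}\big).$$

Any fixed power of $\tau/n$ is attained with a mesh of polynomial size.

By (20), an $H^1$ error in $\tilde f$ changes $\hat A$ in $C^1$ by at most a polynomial multiple of itself. The threshold $1/4$ in Step 2 of Algorithm 1 need only be tested approximately. The remaining operations are quadratures and linear differential equations in fixed dimension, whose data have polynomially bounded Lipschitz constants on each element. ∎

**Theorem 2.** *Let $K$ be sufficiently large in terms of $d$ and $r_0$, and let $\nu$ be the uniform law on $[-\tau,\tau]$, with $\tau\le\tau_0$. For every $R\ge2\Lambda$ there is a finite family of configurations satisfying Assumption 1, with the same $\Omega$ and $\mathcal E$, such that every estimator has $\mathbb E\,[\mathrm{RMSD}^2]\ge c\tau^2$ on one of them.*

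*Proof.* Let $\Omega=B(0,R)$ and $r_1:=r_0/(4\sqrt d)$. Start from the points of $r_1\mathbb Z^d$ in $B(0,R-r_1)$, and let $\mathcal E$ consist of their pairs at distance at most $2$. Choose at least $cn$ disjoint pairs of lattice neighbours. In each pair, move the first atom by $\pm t$ along the line of the pair, where $t=c_2\tau\le r_1/4$. All resulting configurations satisfy Assumption 1.

Changing one sign shifts a bounded number of log-distances by $O(t)$. The two laws of the data then differ by at most $Ct/\tau\le1/2$ in total variation, if $c_2$ is small.

The chosen pairs have lengths $r_1\pm t$. By Assouad's lemma [22, Chapter 2], for any estimator of these lengths, the expected sum of squared errors is at least $cnt^2$ for some choice of signs. For the lengths read from $\hat x$, that sum is at most $2n\,\mathrm{RMSD}^2$. ∎

## 6 Conclusion

In this paper, we proved that a bounded number of short-range measurements per atom can determine a molecule of any size with an RMSD of the order of the noise level. The result holds in dimension at least three, for sufficiently dense configurations in a bi-Lipschitz image of a ball, when all pairs within range are measured and the errors are small, bounded, i.i.d. and calibrated. The complex randomization removes the bias that could otherwise accumulate across the molecule, and harmonic coordinates let us apply it at every scale.

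Our argument uses the boundedness of the errors in (11) and the completeness of the short-range data in Lemmas 2 and 3. It remains open whether a size-independent bound holds for Gaussian errors, for unknown centred errors without calibration, or for most atoms when a fixed fraction of the pairs is deleted at random.
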